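\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}

\title{Marginal and moment estimation using an unthinned Markov chain}
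\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how long the proximal sampler must run before its iterates reproduce all one-dimensional marginals of a log-concave target, together with their moments of order $p$. Let $h$ be the step size, let $s_j$ be the eigenvalues of the covariance, and put $t_j=1+s_j/h$. For accuracy $\eps$ in standardized coordinates, the answer is
\[
\frac1{\eps^2}\sum_j t_j+\frac1\eps\Bigl(\sum_j t_j^{2/p}\Bigr)^{p/2}.
\]
The upper and lower bounds both hold for every log-concave target. Thus the cost of dependence is a power mean of the $t_j$, whose order decreases with $p$, whereas arguments based on the spectral gap charge their maximum. The saving can be as large as $d^{p/2}$ in dimension $d$. We give query bounds for constrained and unconstrained targets, and show that a Poincar\'e inequality cannot replace log-concavity.
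\end{abstract}

\section{Introduction}

Let $\pi\propto\exp(-V)$ be a distribution on $\R^d$ with covariance $\Sigma$. Many summaries of $\pi$ depend on one direction at a time: the variance, skewness or kurtosis of a linear functional, or its whole law. The direction is often chosen after seeing the samples, as in principal or independent component analysis. One therefore wants estimates that are accurate in all directions at once.

In Markov chain Monte Carlo (MCMC), the samples come from a $\pi$-stationary kernel $P$:
\begin{equation}\label{eq:chain}
X_0\sim\pi_0,\qquad X_i\sim P(\cdot\mid X_{i-1})\quad\text{for }i=1,\dots,N.
\end{equation}
Kook and Zhang \cite{KZ} analyzed the sample covariance of such a sequence under a Poincar\'e inequality. They replace $P$ by a power with constant spectral gap, and show that the resulting samples are nearly as good as independent ones. For a log-concave target and the proximal sampler with step size $h$, each sample then costs about $1+\|\Sigma\|/h$ steps. A spectral approximation of $\Sigma$ uses about $d$ such samples.

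This charges every direction the relaxation time of the slowest one. If $\pi$ has only a few long directions, the discarded iterates should carry much information about the others. For a Gaussian this can be seen by diagonalizing the dynamics. For a convex body no diagonalization is available, and a short direction can relax as slowly as a long one. We ask:

\begin{center}
\textbf{Question:} When all directions are estimated together, how many steps of the chain is one independent sample worth, and does the answer depend on the statistic?
\end{center}

\subsection{Results}

\paragraph{Marginals and moments via MCMC.}
The answer depends on the target only through the eigenvalues $s_1\ge\dots\ge s_d$ of $\Sigma$, and it does depend on the statistic. Put $t_j=1+s_j/h$.

\begin{thm}[Informal; see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $\pi$ be log-concave, and let $p\ge2$ be an integer. Run the proximal sampler from a warm start for
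\[
N=\Ot\Bigl(\frac1{\eps^2}\sum_{j=1}^dt_j+\frac1\eps\Bigl(\sum_{j=1}^dt_j^{2/p}\Bigr)^{p/2}\Bigr)
\]
steps. With high probability, every standardized one-dimensional marginal of the empirical measure is within $\eps$ of the true marginal, both in $W_1$ and in its first $p$ moments. For every log-concave $\pi$, the stationary chain needs this many steps, up to logarithms, to make the root mean square of the uniform error in $p$-th moments at most $\eps$.
\end{thm}

For independent samples the corresponding number is $d/\eps^2+d^{p/2}/\eps$. At constant accuracy, one independent sample is therefore worth
\[
\Bigl(\frac1d\sum_{j=1}^d t_j^{2/p}\Bigr)^{p/2}
\]
steps. This is the arithmetic mean of the $t_j$ for $p=2$, and it decreases with $p$. Higher moments are \emph{less} sensitive to slow mixing. Thinning at the relaxation time really does cost $t_1$ steps per sample, so it can waste a factor of $d^{p/2}$ (Remark~\ref{rem:thin}).

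The formal results allow a family of normalizations. For $p=2$, they give sharp versions, for log-concave targets, of the additive, multiplicative and spectral bounds of \cite{KZ}. Log-concavity is needed: Appendix~\ref{app} gives a target with a Poincar\'e inequality for which the spectral bound of \cite{KZ} is tight, and exceeds the formula above by a factor of $d$.

\paragraph{Applications.}
For a convex body containing a unit ball, $\Ot(d^2\tr\Sigma/\eps^2)$ membership queries from a warm start suffice for all standardized marginals, with no intermediate change of coordinates. For the guarantee $\|\overline\Sigma-\Sigma\|\le\eps\|\Sigma\|$, the cost is $\Ot(d^2\tr(\Sigma^2)/(\eps^2\|\Sigma\|))$. For smooth log-concave targets, one factor of $d$ in the estimation cost of \cite{KZ} is replaced by the stable rank $\tr(\Sigma^2)/\|\Sigma\|^2$. See \S\ref{sec:app}.

\subsection{Related work}

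\paragraph{Moments and marginals from independent samples.}
Gu\'edon and Rudelson \cite{GR} and Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} showed that about $d^{p/2}$ log-concave samples determine all $p$-th directional moments. Sharp rates for Gaussian moment tensors are in \cite{ACS}. Uniform approximation of marginals in Wasserstein distance is studied in \cite{BM,Boe}. Part (i) of our Lemma~\ref{lem:mart} is a martingale version, with a logarithmic loss, of Boedihardjo's dimension-free bound \cite{Boe}.

\paragraph{Estimation under dependence.}
The closest work is \cite{KZ}, which uses the matrix Bernstein inequality of \cite{NSW} and proposes higher moments as a further direction. Nakakita \cite{Nak} treats unthinned unadjusted Langevin iterates for smooth, $\alpha$-strongly log-concave targets. His covariance fluctuation bound after time $T$ is of order $\alpha^{-1}\sqrt{d/(\alpha T)}$. Hird, Maire and Negrea \cite{HMN} learn preconditioners from thinned chains. Liu, Peng, Stepin and Tang \cite{LPST} combine spectral gap bounds with a faster, kinetic sampler, and obtain nearly optimal cubic rounding. In each of these analyses, the estimation cost is a number of independent samples multiplied by a worst-case relaxation time. Matrix inequalities whose leading term is the asymptotic variance are given in \cite{PXZ}; to use them one must still bound that variance. We know of no published bound for uniform marginals or higher moment tensors of a general log-concave target that avoids the worst-case product.

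\paragraph{Origins of the tools.}
Assumption~\ref{as:H} is a discrete form of Wang's Harnack inequality \cite{Wang}. We verify it by the shifting argument of \cite{AC1} and the contractivity of the backward step, which goes back to \cite{LST}; see \cite{CCSW} for the entropy version. Lemma~\ref{lem:core} adapts the proofs of concentration by stochastic localization in \cite{LeeV,Biz,KLe}. Decay of information along samplers is studied in \cite{LMW}. Dyadic martingale decompositions are classical \cite{PU,Cuny}, as are uniform martingale laws \cite{RST}. Our proof of Lemma~\ref{lem:mart} uses the PAC-Bayesian margin and chaining arguments of \cite{LS,AB}. Representing many measures as displacements of one reference measure is the idea of linearized optimal transport \cite{LOT}. The new steps are the coupling in Proposition~\ref{prop:couple} and its use, at each time scale, to reduce to a dimension-free problem.

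\subsection{Organization}
Background is collected in \S\ref{sec:prelim}. The main results and a sketch of the argument are in \S\ref{sec:main}, and the query bounds are in \S\ref{sec:app}. Their proofs occupy \S\ref{sec:proofs} and \S\ref{sec:appproofs}. The non-convex example is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm. For a symmetric tensor $T$, including a symmetric matrix, $\|T\|=\sup_{|\theta|\le1}|T(\theta,\dots,\theta)|$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants; a subscript $p$ allows dependence on $p$. The notation $\Ot$ hides logarithms of the parameters, with $p$ fixed. For measures of equal mass, $\|\alpha-\beta\|_\TV=\sup_A|\alpha(A)-\beta(A)|$. The closed $r$-neighborhood of a set $A$ is $A^r$. Finally,
\[
f_\theta(z)=f(\ip{\theta,z}),\qquad H_{\theta,b}=\{z:\ip{\theta,z}>b\}.
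\]

\subsection{Background}

\begin{defn}
The \emph{proximal sampler} with step size $h$ moves from $x$ by drawing $u\sim\mathcal N(x,hI)$, and then drawing the next point from
$Q_u(dx')\propto\exp(-|x'-u|^2/2h)\,\pi(dx')$.
For a uniform target, it is the chain implemented by In-and-Out \cite{KVZ}.
\end{defn}

The Poincar\'e constant $\cpi(\pi)$ is the least $C$ such that $\var_\pi f\le C\,\E_\pi|\nabla f|^2$ for all locally Lipschitz $f$. We use the following known results.

\begin{enumerate}
\item[(F1)] \emph{Borell's lemma.} If $X$ is log-concave and $B$ is linear, then $\P(|BX|>Cu(\E|BX|^2)^{1/2})\le e^{-u}$ for $u\ge1$.

\item[(F2)] \emph{Poincar\'e bounds} \cite{Kla}. A log-concave $\pi$ satisfies $\cpi(\pi)\lesssim\|\cov\pi\|\log d$. If it is $t$-strongly log-concave, then $\cpi(\pi)\le(\|\cov\pi\|/t)^{1/2}$. (The logarithm is removed in \cite{BKL}, but we do not need this.)

\item[(F3)] \emph{Stochastic localization} (\cite{KLe}; see also \cite[Theorem 5.8]{KV}). Let $Y\sim\nu$ be isotropic, log-concave and compactly supported, and let $(B_t)$ be an independent Brownian motion. Let $\nu_t$ be the law of $Y$ given $(sY+B_s)_{s\le t}$, and $A_t=\cov\nu_t$. Then $\nu_t$ is $t$-strongly log-concave. For Lipschitz $f$, the process $\nu_t(f)$ is a continuous martingale with quadratic variation $\int_0^t|\cov_{\nu_s}(f,y)|^2ds$. Moreover,
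\[
\P\Bigl(\sup_{t\le T}\|A_t\|>2\Bigr)\le e^{-c/T}\qquad\text{for }T\le c/\log^2d.
\]

\item[(F4)] \emph{Strassen's theorem} \cite{Str}. Let $\alpha,\beta$ be probability measures on a Euclidean space, and $\mathsf R$ a closed relation. If $\alpha(A)\le\beta(\mathsf R[A])+\eta$ for all closed $A$, then some coupling of $\alpha,\beta$ satisfies $\mathsf R$ with probability at least $1-\eta$.

\item[(F5)] \cite[Theorem 5.14]{LV}. An isotropic log-concave density in dimension at most $p$ is at least $c_p>0$ on the centered ball of radius $1/9$.
\end{enumerate}

\section{Estimation using consecutive iterates}\label{sec:main}

The upper bound needs one property of the kernel. Reversibility is not required.

\begin{assumption}\label{as:H}
The target $\pi$ has a log-concave density, and $P$ is a $\pi$-stationary kernel on the interior $\Omega$ of its support. For all $k\ge1$, $x,x'\in\Omega$ and measurable $f\ge0$,
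\begin{equation}\label{eq:H}
\bigl(P^kf(x)\bigr)^2\le\exp\Bigl(\frac{|x-x'|^2}{kh}\Bigr)\,P^k(f^2)(x').
\end{equation}
\end{assumption}

The lower bound needs the kernel to make local moves.

\begin{assumption}\label{as:L}
The target $\pi$ has a log-concave density. The kernel $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and $\ip{f,(I-P)f}_\pi\le h\,\E_\pi|\nabla f|^2$ for all polynomials $f$.
\end{assumption}

\begin{lem}\label{lem:prox}
For every log-concave density and every $h>0$, the proximal sampler satisfies both assumptions. If $P$ satisfies either assumption with parameter $h$, then $P^m$ satisfies it with parameter $mh$.
\end{lem}

Unless stated otherwise, we take $\pi_0=\pi$ in \eqref{eq:chain}. By Cauchy--Schwarz, an event of stationary probability $\delta$ has probability at most $\sqrt{\delta(1+\chi^2(\pi_0\|\pi))}$ under another initial law. A warm start therefore affects only the logarithms in our upper bounds.

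\subsection{Main results}

Translate and rotate so that $\pi$ is centered and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d$. Fix weights $1=w_1\ge w_2\ge\dots\ge w_d\ge0$. To a point $x$ associate
\[
y=\Sigma^{-1/2}x,\qquad z=(\sqrt{w_j}\,y_j)_{j\le d},
\]
and likewise associate $Y_i,Z_i$ to $X_i$. Let $\nu$ and $\pi_Z$ be the laws of $y$ and $z$ under $\pi$. The choice $w_j=1$ standardizes every direction, while $w_j=s_j/s_1$ gives the Euclidean normalization. These coordinates enter only the loss. The estimator is the empirical measure.

For $p\ge1$, let $\mathcal F_p$ consist of the locally Lipschitz $f:\R\to\R$ with $|f'(u)|\le(1+|u|)^{p-1}$ almost everywhere. Define
\[
\Delta_p=\sup_{|\theta|\le1}\ \sup_{f\in\mathcal F_p}\ \Bigl|\frac1N\sum_{i=1}^Nf_\theta(Z_i)-\pi_Z(f_\theta)\Bigr|,
\qquad
\mathsf E_p=\frac1N\sum_{i=1}^NZ_i^{\otimes p}-\E Z_0^{\otimes p},
\]
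the latter for integer $p$. Then $\Delta_1$ is the largest $W_1$ error of a one-dimensional marginal, $\Delta_p$ increases with $p$, and $\|\mathsf E_p\|\le p\Delta_p$. Both errors are governed by
\[
\tau_p=\max_{1\le k\le d}\omega_k^{p/2}\,t_k,\qquad\text{where}\quad \omega_k=\sum_{j\le k}w_j,\quad t_k=1+\frac{s_k}h.
\]

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as:H}, let $p\ge1$, $N\ge\tau_2$, $\delta\in(0,1)$ and $q=\log(8dN/\delta)$. With probability at least $1-\delta$,
\[
\Delta_p\lesssim_p q^{3p+9}\Bigl(\sqrt{\frac{\tau_2}N}+\frac{\tau_p}N\Bigr).
\]
Consequently, $(\E\Delta_p^2)^{1/2}$ obeys the same bound with $q=\log(8dN)$.
\end{thm}

\begin{thm}[Lower bound for every target]\label{thm:lower}
Under Assumption~\ref{as:L}, let $p\ge1$ be an integer. If $N\ge t_1$, then
\[
\bigl(\E\|\mathsf E_p\|^2\bigr)^{1/2}\gtrsim_p\sqrt{\frac{\tau_2}N}+\frac{\tau_p}N.
\]
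If $N<t_1$, then $\E\|\mathsf E_p\|^2\gtrsim_p1$.
\end{thm}

When $w_j=1$, we have $kt_k^{2/p}\le\sum_jt_j^{2/p}$ and $t_j^{2/p}\le\tau_p^{2/p}/j$. Hence
\begin{equation}\label{eq:powermean}
\tau_p\le\Bigl(\sum_jt_j^{2/p}\Bigr)^{p/2}\le(1+\log d)^{p/2}\,\tau_p,
\end{equation}
which gives the formula in the introduction. For general weights, similarly, $\tau_2\le\sum_jw_jt_j\le(1+\log d)\tau_2$.

We record what the case $p=2$ says about the usual sample covariance $\overline\Sigma$, centered at the sample mean.

\begin{cor}[Covariance]\label{cor:cov}
Under Assumption~\ref{as:H}, let $0\le\lambda\le\|\Sigma\|$ and $\eps,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
-\eps(\Sigma+\lambda I)\preceq\overline\Sigma-\Sigma\preceq\eps(\Sigma+\lambda I)
\quad\text{after}\quad
N=\Ot\Bigl(\frac{\tr[\Sigma(\Sigma+\lambda I)^{-1}(I+\Sigma/h)]}{\eps^2}\Bigr)\text{ steps}.
\]
\end{cor}

The bounds of \cite{KZ} correspond to replacing the matrix $I+\Sigma/h$ by the scalar $1+\|\Sigma\|/h$.

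\begin{rem}[The cost of thinning]\label{rem:thin}
Take $w_j=1$, run the proximal sampler, and keep every $m$-th iterate. By Lemma~\ref{lem:prox}, both theorems apply to $P^m$. Up to logarithms, the total number of steps needed for a small error $\eps$ is
\[
\frac{\tau_2+md}{\eps^2}+\frac{\tau_p+md^{p/2}}{\eps}.
\]
Suppose $p\ge2$, $t_1=d^{p/2}$ and $t_2\asymp1$. At constant accuracy, the unthinned estimator needs about $d^{p/2}$ steps, while the choice $m\asymp t_1$ needs about $d^p$.
\end{rem}

\paragraph{Proof sketch.}
One cannot argue coordinate by coordinate. On the triangle $\{x_2\ge0,\ |x_1|/\sigma+x_2\le1\}$ with $\sigma$ large, the coordinates are uncorrelated. Yet the conditional mean of the short coordinate $x_2$ depends on $|x_1|$, so it changes slowly. What remains true is a bound on the total size of the chain's memory.

\begin{prop}[Coupling]\label{prop:couple}
There are universal constants $C_1,C_2$ with the following property. Under Assumption~\ref{as:H}, let $q\ge\max(2,\log(dt_1))$ and $k\ge0$. Set
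\[
n(k)=\#\{j:C_1q^3t_j\ge k\},\qquad R(k)^2=C_2q^3\,\omega_{n(k)},\qquad\omega_0=0.
\]
One can couple $(X_0,X_k)$ with a point $X'\sim\pi$, independent of $X_0$, so that $\P(|Z_k-Z'|>R(k))\le e^{-q}$.
\end{prop}

Thus, after $k$ steps, the chain is a fresh sample plus a displacement. The displacement may point in any direction, but its squared length is at most the weight of the coordinates with $t_j\gtrsim k$, up to logarithms. We prove this by repeatedly halving the information about the starting point.

We then replace each sample by its conditional law given the state $k$ steps earlier, and compare the lags $k$ and $2k$. The difference is a sum of $k$ martingales. Since we are now comparing conditional laws, we may represent all of them using the \emph{same} fresh sample. Halfspaces and Lipschitz functions of a linear functional form translation-invariant classes, so this common sample drops out. Only points in a ball of radius $R(k)$ remain, and dimension-free bounds apply. Lag $k$ contributes $R(k)\sqrt{k/N}$ from the bulk and $kR(k)^p/N$ from the tails. These give the two terms of Theorem~\ref{thm:upper}.

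\section{Applications}\label{sec:app}

In this section $\pi_0\le C\pi$, and we count the queries made after this warm start. Upper bounds on the displayed spectral quantities are assumed known, so that $N$ can be chosen. For $p\ge2$ and $\eps\in(0,1)$, write
\[
\mathsf T_p=\frac{\tr\Sigma}{\eps^2}+\frac{\bigl(\tr(\Sigma^{2/p})\bigr)^{p/2}}{\eps},
\qquad
\mathsf T_{\mathsf{op}}=\frac{\tr(\Sigma^2)}{\eps^2\|\Sigma\|}.
\]

\subsection{Uniform distributions on convex bodies}

\begin{cor}\label{cor:body}
Let $\pi$ be uniform on a convex body containing a unit ball. With probability at least $1-\delta$, one run of In-and-Out achieves
\begin{enumerate}
\item[(a)] $\Delta_p\le\eps$ for the weights $w_j=1$, using $\Ot(d^2\,\mathsf T_p)$ expected membership queries;
\item[(b)] $\|\overline\Sigma-\Sigma\|\le\eps\|\Sigma\|$, using $\Ot(d^2\,\mathsf T_{\mathsf{op}})$ expected membership queries.
\end{enumerate}
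\end{cor}

If $\tr\Sigma\lesssim d$, part (a) gives all standardized marginals to constant accuracy in $\Ot(d^3)$ queries. This is the cost of the multi-stage rounding procedure analyzed in \cite{KZ}. We do not improve the cost of rounding itself, which is cubic in the worst case \cite{LPST}. Part (b), however, can be cheaper than rounding. If $s_1=\sqrt d$ and the other eigenvalues are of order one, it costs $\Ot(d^{5/2})$ at constant accuracy. The additive bound of \cite{KZ} gives $\Ot(d^3)$ here, and the estimator of \cite[Lemma 4.3]{LPST} uses $\Ot(d^{11/4})$ queries.

\subsection{Smooth unconstrained distributions}

\begin{cor}\label{cor:smooth}
Let $V$ be convex and $\beta$-smooth, with oracles for $V$, $\nabla V$ and the proximal map of $V$. Guarantees (a) and (b) hold with probability at least $1-\delta$ after $\Ot(\beta\sqrt d\,\mathsf T_p)$ and $\Ot(\beta\sqrt d\,\mathsf T_{\mathsf{op}})$ expected queries, respectively.
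\end{cor}

With the same implementation of one step, the estimation cost for (b) in \cite{KZ} is $\Ot(\beta\|\Sigma\|d^{3/2}/\eps^2)$. A faster implementation would reduce the factor $\sqrt d$ in both bounds.

\section{Details for the main results}\label{sec:proofs}

\subsection{Properties of the kernel}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
We first show that $Q_u$ and $Q_{u'}$ can be coupled within distance $|u-u'|$ almost surely. Suppose $\nabla V$ is Lipschitz. Run Langevin diffusions for the two measures, with a common initial point and Brownian motion. By convexity, their distance $D_t$ satisfies $\dot D_t\le(|u-u'|-D_t)/h$. So $D_t\le|u-u'|$, and we let $t\to\infty$. For general $V$, approximate by Moreau envelopes and take a weak limit of the couplings.

Let $G$ be a standard Gaussian vector. For $g\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:gauss}
\bigl(\E g(a+\sqrt hG)\bigr)^2\le e^{|a-b|^2/h}\,\E g^2(b+\sqrt hG).
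\end{equation}
Together with Jensen's inequality, this is \eqref{eq:H} for $k=1$. For $k\ge2$, put $v=(1-1/k)(x'-x)$. The coupling and the induction hypothesis give
\[
\bigl(Q_uP^{k-1}f\bigr)^2\le e^{|v|^2/((k-1)h)}\,Q_{u+v}P^{k-1}(f^2).
\]
Take square roots, average over $u=x+\sqrt hG$, and apply \eqref{eq:gauss} with $a=x+v$ and $b=x'$. The total exponent is $\frac{|x-x'|^2}h(\frac{k-1}{k^2}+\frac1{k^2})$, which proves \eqref{eq:H}.

For Assumption~\ref{as:L}, let $U=X+\sqrt hG$ with $X\sim\pi$. Then $\ip{f,Pg}_\pi=\E[Q_U(f)Q_U(g)]$, so $P$ is self-adjoint and positive semidefinite. Since $Q_U$ is $h^{-1}$-strongly log-concave, $\ip{f,(I-P)f}_\pi=\E\var_{Q_U}f\le h\E_\pi|\nabla f|^2$. The claims about $P^m$ follow from \eqref{eq:H} and from $1-x^m\le m(1-x)$ on $[0,1]$.
\end{proof}

\begin{lem}\label{lem:gap}
Under Assumption~\ref{as:H}, $\var_\pi(P^kf)\le\exp(-ck/(t_1\log d))\var_\pi f$ for $f\in L^2(\pi)$. The same holds for the adjoint of $P$.
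\end{lem}

\begin{proof}
Inequality \eqref{eq:H} says that $1+\chi^2(\delta_xP\|\delta_{x'}P)\le e^{|x-x'|^2/h}$. For bounded $f$, it follows that
\[
|Pf(x)-Pf(x')|^2\le\bigl(e^{|x-x'|^2/h}-1\bigr)\bigl(P(f^2)-(Pf)^2\bigr)(x').
\]
Thus $Pf$ is locally Lipschitz, and $h|\nabla Pf|^2\le P(f^2)-(Pf)^2$. The Poincar\'e inequality gives $\var Pf\le(\cpi(\pi)/h)(\var f-\var Pf)$. Rearrange, apply (F2), and iterate. Bounded functions are dense in $L^2(\pi)$, and taking adjoints preserves the norm on mean-zero functions.
\end{proof}

\subsection{Gaussian concentration on a large set}

We regard $x$ and $y$ as two coordinate systems on the same space, so that $\pi$ and $\nu$ are identified. Distances between sets and neighborhoods are taken in the $y$ coordinates. Say that a sub-probability measure $\alpha$ has \emph{level} $K\ge0$ if $\|d\alpha/d\nu\|_{L^2(\nu)}^2\le e^K$.

\begin{lem}\label{lem:core}
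For $\eta\in(0,1/2)$, there are $1\le L\lesssim\log^2d+\log(1/\eta)$ and a compact set $S\subset\Omega$ with $\nu(S)\ge1-\eta$ such that
\begin{equation}\label{eq:twoset}
\nu(A)\,\nu(B)\le4\exp\bigl(-\dist(A,B)^2/L\bigr)\qquad\text{for Borel }A,B\subset S.
\end{equation}
Let $\alpha,\beta$ be sub-probability measures on $S$ of level $K$, and let $r^2\ge2L(K+\log(2/\eta^2))$. Then, for every closed $A$,
\begin{equation}\label{eq:match}
\min\bigl(\alpha(A),\,\beta(S\setminus A^r)\bigr)\le\eta.
\end{equation}
If both have mass one, they admit a coupling with $\P(|Y-Y'|>r)\le\eta$.
\end{lem}

\begin{proof}
We may assume compact support: conditioning on a large ball and restoring isotropy changes only the constants in \eqref{eq:twoset}. In (F3), choose $T\le1/4$ with $T^{-1}\asymp\log^2d+\log(1/\eta)$, so that the event $\mathcal G=\{\sup_{t\le T}\|A_t\|\le2\}$ has probability at least $1-\eta/4$. By Markov's inequality, the set $\{y:\P(\mathcal G\mid Y=y)\ge1/2\}$ has measure at least $1-\eta/2$. Let $S$ be a compact subset of it, inside $\Omega$, with measure at least $1-\eta$.

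Let $f$ be $1$-Lipschitz and $M_t=\nu_t(f)$. By (F2),
\[
|\cov_{\nu_t}(f,y)|^2\le\|A_t\|\var_{\nu_t}f\le\|A_t\|^{3/2}t^{-1/2}.
\]
On $\mathcal G$, the quadratic variation at time $T$ is therefore at most $2^{5/2}\sqrt T\le1/T$. The exponential supermartingale gives $\E[e^{\lambda(M_T-M_0)}\one_{\mathcal G}]\le e^{\lambda^2/2T}$ for real $\lambda$. Strong log-concavity gives $\nu_T(e^{\lambda(f-M_T)})\le e^{\lambda^2/2T}$. Combining these,
\[
\int_Se^{\lambda(f-\nu(f))}\,d\nu\le2\,\E\bigl[e^{\lambda(f(Y)-M_0)}\one_{\mathcal G}\bigr]\le2e^{\lambda^2/T}.
\]
Take $f=\dist(\cdot,A)$ and $\lambda=T\dist(A,B)/4$. Use the last bound with $-\lambda$ on $A$ and with $\lambda$ on $B$, and multiply. This proves \eqref{eq:twoset} with $L=8/T$.

For $B=S\setminus A^r$, Cauchy--Schwarz gives
\[
\alpha(A)\beta(B)\le e^K\sqrt{\nu(A\cap S)\nu(B)}\le2e^{K-r^2/2L}\le\eta^2,
\]
which is \eqref{eq:match}. For probability measures it implies $\alpha(A)\le\beta(A^r)+\eta$, so (F4) applies.
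\end{proof}

\subsection{Coupling with a fresh sample}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
If $k\le C_1q^3$, then $n(k)=d$. Take $X'$ independent of the chain and use (F1).

Now suppose $k>C_1q^3$. Put
\[
\eta=e^{-10q},\qquad J=\lceil20q\rceil,\qquad m=\Bigl\lfloor\frac k{2J}\Bigr\rfloor,\qquad s=\frac{kh}{C_1q^3},\qquad n=n(k).
\]
Then $s\ge h$, and $s_j<s$ for $j>n$. Take $S$ and $L\lesssim q^2$ from Lemma~\ref{lem:core}, and intersect $S$ with $\{|y|^2\le d/\eta\}$. Now $\pi(S^c)\le2\eta$. For $C_1$ large enough,
\begin{equation}\label{eq:sm}
m\ge1\qquad\text{and}\qquad\frac s{mh}\le\frac1{4L}.
\end{equation}

\paragraph{Step 1: cells.}
Partition $S$ into cells using a grid of side $\sqrt{s/d}$ in the coordinates $x_1,\dots,x_n$. Since $dt_1\le e^q$, there are at most $(2d\sqrt{s_1/(s\eta)}+2)^n\le e^{7qn}$ cells. Two points in one cell satisfy
\begin{equation}\label{eq:cell}
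|x-x'|^2\le s\,(1+|y-y'|^2).
\end{equation}
Let $\ell=7qn+10q$, and let $S_0$ be the union of the cells of $\pi$-measure at least $e^{-\ell}$. Then $\pi(S_0^c)\le3\eta$.

\paragraph{Step 2: transport controls the level.}
Let $\Gamma$ be a sub-probability measure on pairs with $|x-x'|^2\le u$. Suppose its first marginal is $\rho$ and its second marginal is at most $e^\ell\pi$. By \eqref{eq:H} and stationarity, for $f\ge0$,
\[
(\rho P^mf)^2\le\int(P^mf(x))^2\,d\Gamma\le e^{u/(mh)}\int P^m(f^2)(x')\,d\Gamma\le e^{\ell+u/(mh)}\pi(f^2).
\]
By duality, $\rho P^m$ has level $\ell+u/(mh)$.

\paragraph{Step 3: halving.}
Suppose $\rho$ has level $K$. We claim that, after removing mass at most $\rho(S_0^c)+2\eta$, we obtain a measure $\tilde\rho\le\rho$ such that $\tilde\rho P^m$ has level $K/2+4\ell$.

Keep only the cells $E\subset S_0$ with $\rho(E)\ge e^{-\ell}$. This removes mass at most $\rho(S_0^c)+\eta$. For each retained cell, the normalized restrictions $\rho_E$ and $\pi_E$ both have level $K+2\ell$. Lemma~\ref{lem:core} gives a coupling $\Gamma_E$ of them under which, except with probability $\eta$,
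\[
|y-y'|^2\le2L(K+5\ell).
\]
Restrict $\sum_E\rho(E)\Gamma_E$ to this event, and let $\tilde\rho$ be its first marginal. Its second marginal is at most $\sum_E\pi_E\le e^\ell\pi$. By Step 2, \eqref{eq:sm} and \eqref{eq:cell}, the measure $\tilde\rho P^m$ has level
\[
\ell+\frac{1+2L(K+5\ell)}{4L}\le\frac K2+4\ell.
\]

\paragraph{Step 4: iteration.}
Let $x\in S_0$ lie in the cell $E$. Apply Step 2 to $\delta_x\otimes\pi_E$ with $u=4s_1d/\eta$. It shows that $\delta_xP^m$ has level $\ell+4e^{11q}$. Now apply Step 3 a total of $J-1$ times. We obtain $\rho_x\le\delta_xP^{Jm}$ of level $10\ell$, whose missing mass is at most
\[
e(x):=2J\eta+\sum_{i=0}^{J-1}P^{im}\one_{S_0^c}(x).
\]
For $x\notin S_0$, the same statement holds with $\rho_x=0$. By stationarity, $\pi(e)\le5J\eta$. The measure $\rho_x'=\rho_xP^{k-Jm}\le\delta_xP^k$ has the same mass as $\rho_x$, and also has level $10\ell$.

If $n\ge1$, apply \eqref{eq:match} to the restrictions of $\rho_x'$ and $\nu$ to $S$, with $r^2=26L\ell\lesssim q^3n$. For every closed $A$, we obtain
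\begin{equation}\label{eq:section}
\delta_xP^k(A)\le\nu(A^r)+3\eta+e(x)+P^k\one_{S^c}(x).
\end{equation}
If $n=0$, then $\ell=10q$ and $k-Jm\ge C_1q^3t_1/2$. For $C_1$ large, Lemma~\ref{lem:gap} shows that the density of $\rho_x'$ is within $\eta$ of its mean in $L^2(\pi)$. So \eqref{eq:section} holds with $r=0$.

\paragraph{Step 5: the coupling.}
Apply \eqref{eq:section} to the sections of a closed subset of $\R^d\times\R^d$, and integrate over $x\sim\pi$. This verifies (F4) for $\law(X_0,Y_k)$ and $\pi\otimes\nu$, with the relation $\{x=x',\ |y-y'|\le r\}$ and error $(5J+5)\eta$. In particular, no measurable choice of $\rho_x$ is needed.

In the resulting coupling, $Y'$ is independent of $X_0$. Put $w_{d+1}=0$. By (F1), except with a further probability $2\eta$,
\[
|Z_k-Z'|^2\le2\sum_{j\le n}w_j\bigl(Y_{k,j}^2+(Y_j')^2\bigr)+w_{n+1}r^2\lesssim q^2\omega_n+q^3nw_{n+1}\lesssim q^3\omega_n.
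\]
The last step uses the monotonicity of the weights. Finally, $(5J+7)\eta\le e^{-q}$.
\end{proof}

\subsection{Adapted points in a ball}

\begin{lem}\label{lem:mart}
Let $V_1,\dots,V_n\in\R^d$ be adapted to a filtration $(\mathcal G_i)_{i\ge0}$, with $|V_i|\le R$. Let $q\ge\max(2,\log n)$, and put
\[
\alpha=\sum_i\delta_{V_i},\qquad\alpha^+=\sum_i\law(V_i\mid\mathcal G_{i-1}).
\]
For fixed $\gamma>0$, each of the following holds with probability at least $1-e^{-q}$.
\begin{enumerate}
\item[(i)] For all $|\theta|\le1$ and all $1$-Lipschitz $f$, we have $|(\alpha-\alpha^+)(f_\theta)|\lesssim qR\sqrt n$.
\item[(ii)] For all $|\theta|\le1$ and $b\in\R$,
\[
\alpha(H_{\theta,b+\gamma})\le(1+1/q)\,\alpha^+(H_{\theta,b})+Cq^2(R/\gamma)^2\,\one_{\{2R>\gamma\}}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The case $R=0$ is trivial, so scale to $R=1$. Write $\E_{i-1}$ for conditional expectation given $\mathcal G_{i-1}$. We use the following standard principle. Suppose $\E e^{\Phi(\zeta)}\le1$ for each parameter $\zeta$, and fix a prior $\mu_0$ on parameters. By Markov's inequality and the variational formula for entropy, with probability at least $1-e^{-u}$,
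\begin{equation}\label{eq:pac}
\int\Phi\,d\mu\le\KL(\mu\|\mu_0)+u\qquad\text{for all probability measures }\mu.
\end{equation}

(i) We may assume that $f(0)=0$ and that $f$ is constant on each side of $[-1,1]$. This class has a $2^{-l}$-net $\mathcal L_l$ in the uniform norm with $\log|\mathcal L_l|\lesssim2^l$, and we take $\mathcal L_0=\{0\}$. Let $f^{(l)}\in\mathcal L_l$ approximate $f$. With independent standard Gaussian vectors $G_l$, set
\[
\phi_l(z)=f^{(l)}(\ip{\theta+2^{-l}G_l,z}).
\]
Then $\phi_0=0$, and $\E_G(\phi_l(z)-f_\theta(z))^2\le4\cdot4^{-l}$ for $|z|\le1$.

Fix $l\ge1$. For $\zeta=(g,g^*,v,v^*)\in\mathcal L_l\times\mathcal L_{l-1}\times\R^d\times\R^d$, put $\psi=g_v-g^*_{v^*}$ and $\xi_i=\psi(V_i)-\E_{i-1}\psi(V_i)$. Define
\[
\Phi(\zeta)=\lambda\sum_i\xi_i-\frac{\lambda^2}2\sum_i\bigl(\xi_i^2+\E_{i-1}\xi_i^2\bigr),\qquad\lambda=\frac{4^l}{\sqrt n}.
\]
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\E e^{\Phi(\zeta)}\le1$, as in \cite{BT}.

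Under $\mu_0$, let the four components be independent: $g,g^*$ are uniform on the nets, $v\sim\mathcal N(0,4^{-l}I)$, and $v^*\sim\mathcal N(0,4^{-l+1}I)$. Under $\mu$, fix $(g,g^*)=(f^{(l)},f^{(l-1)})$ and shift both Gaussians by $\theta$. Then $\KL(\mu\|\mu_0)\lesssim4^l$, and $\int\psi(z)^2d\mu\lesssim4^{-l}$ for every $|z|\le1$. So \eqref{eq:pac} with $u=3q$ yields
\[
(\alpha-\alpha^+)\bigl(\E_G[\phi_l-\phi_{l-1}]\bigr)\lesssim\frac{4^l+q}\lambda+\lambda n4^{-l}\lesssim\sqrt n\,(1+q4^{-l}).
\]
Sum over $l\le l_*=\lceil\log_2n\rceil+1\lesssim q$. The remainder $f_\theta-\E_G\phi_{l_*}$ contributes at most $2$, and the total failure probability is $l_*e^{-3q}\le e^{-q}$. Replacing $f$ by $-f$ gives the absolute value.

(ii) Suppose $\gamma\ge2$. If one $V_i$ lies in $H_{\theta,b+\gamma}$, then the entire unit ball lies in $H_{\theta,b}$, so the claim holds. Now suppose $\gamma<2$. Only $|b|\le1$ needs proof.

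For $\zeta=(v,b')\in\R^{d+1}$, let
\[
\Phi(\zeta)=q^{-1}\alpha(H_{v,b'})-(e^{1/q}-1)\,\alpha^+(H_{v,b'}).
\]
The conditional Bernoulli moment generating function gives $\E e^{\Phi(\zeta)}\le1$. Let $\mu_0$ and $\mu$ be Gaussian with covariance $\gamma^2I/(16q)$, centered at $0$ and $(\theta,b+\gamma/2)$ respectively. Then $\KL(\mu\|\mu_0)\le40q/\gamma^2$. For $|z|\le1$, the Gaussian tail bound gives
\[
\one_{H_{\theta,b+\gamma}}(z)-e^{-q}\le\int\one_{H_{v,b'}}(z)\,d\mu\le\one_{H_{\theta,b}}(z)+e^{-q}.
\]
Apply \eqref{eq:pac} with $u=q$. The claim follows from $ne^{-q}\le1$, $q(e^{1/q}-1)\le1+1/q$ and $\gamma<2$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose $p\ge2$. Extend the stationary chain to all integer times. Since $N\ge\tau_2\ge t_1$, we may use Proposition~\ref{prop:couple} and Lemma~\ref{lem:mart} with $C_0q$ in place of $q$, where $C_0$ is a large universal constant. Put $\eta=e^{-C_0q}$.

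\paragraph{Scales.}
Let $k_0=0$ and $k_a=2^{a-1}$ for $a\ge1$. Put $g_a=k_{a+1}-k_a=\max(1,k_a)$ and $R_a=R(k_a)$. Let $A$ be the first index with $n(k_A)=0$. Then $1\le A\lesssim q$ and $R_A=0$. For $a<A$ we have $g_a\lesssim q^3t_{n(k_a)}$, so
\begin{equation}\label{eq:scale}
g_aR_a^2\lesssim q^6\tau_2,\qquad g_aR_a^p\lesssim_pq^{3+3p/2}\tau_p.
\end{equation}
By (F1), choose $r_0\asymp q$, with $r_0\ge1$, so that
\begin{equation}\label{eq:r0}
\P(|Z_0|>r_0\sqrt{\omega_d})\le\eta,\qquad\sup_{|\theta|\le1}\P(|\ip{\theta,Z_0}|>r_0/2)\le\eta.
\end{equation}
Let $\mathcal R$ consist of those numbers $r_0,2r_0,4r_0,\dots$ that are at most $r_0\sqrt{\omega_d}$. Then $|\mathcal R|\lesssim q$.

\paragraph{Conditional empirical measures.}
Define
\[
\rho_a(x)=\law(Z_{k_a}\mid X_0=x),\qquad\Lambda_a=\sum_{i=1}^N\rho_a(X_{i-k_a}).
\]
Thus $\Lambda_0=\sum_i\delta_{Z_i}$, and $\rho_{a+1}=P^{g_a}\rho_a$.

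Take the coupling of Proposition~\ref{prop:couple} at lag $k_a$. Represent the conditional law of $Z_{k_a}-Z'$ given $(X_0,Z')$ using an independent uniform variable $U$, and write $\xi=(Z',U)$. Since $\xi$ is independent of $X_0$, we obtain a measurable map $D_a$ such that
\[
\rho_a(x)=\law\bigl(Z'+D_a(x,\xi)\bigr)\qquad\text{for }\pi\text{-almost every }x.
\]
From now on, $\xi$ is an integration variable, independent of the entire chain. Let $\hat D_a=D_a\one_{\{|D_a|\le R_a\}}$, and let $\hat\rho_a(x)$ be the law of $Z'+\hat D_a(x,\xi)$. Put
\[
\hat\Lambda_a=\sum_{i=1}^N\hat\rho_a(X_{i-k_a}),\qquad
\hat\Lambda_a^+=\sum_{i=1}^N(P^{g_a}\hat\rho_a)(X_{i-k_{a+1}}).
\]
By the proposition and stationarity,
\begin{equation}\label{eq:tv}
\E\|\Lambda_a-\hat\Lambda_a\|_\TV\le N\eta,\qquad
\E\|\Lambda_{a+1}-\hat\Lambda_a^+\|_\TV\le N\eta,\qquad
\hat\Lambda_A=N\pi_Z.
\end{equation}

\paragraph{Reduction to points in a ball.}
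Fix $a<A$, and split $\{1,\dots,N\}$ into its nonempty residue classes $I$ modulo $g_a$. For fixed $\xi$ and $I$, the points $\hat D_a(X_{i-k_a},\xi)$, $i\in I$, lie in a ball of radius $R_a$. They are adapted to $\sigma(X_u:u\le i-k_a)$, and we start this filtration $g_a$ steps before the first point. Let $\alpha_{I,\xi}$ and $\alpha^+_{I,\xi}$ be the two measures of Lemma~\ref{lem:mart}. By the Markov property,
\begin{equation}\label{eq:rep}
\hat\Lambda_a=\E_\xi\sum_I\delta_{Z'}*\alpha_{I,\xi},\qquad
\hat\Lambda_a^+=\E_\xi\sum_I\delta_{Z'}*\alpha_{I,\xi}^+.
\end{equation}
Both conclusions of Lemma~\ref{lem:mart} are unchanged when the two measures are translated by the same vector $Z'$.

Call $(a,I,\xi)$ \emph{bad} if conclusion (i) fails, or if conclusion (ii) fails for some $\gamma=r/(2A)$ with $r\in\mathcal R$. Each triple is bad with probability at most $(1+|\mathcal R|)\eta$. Collect all the errors in
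\[
\mathcal E=\sum_{a\le A}\|\Lambda_a-\hat\Lambda_a\|_\TV+\sum_{a<A}\|\Lambda_{a+1}-\hat\Lambda_a^+\|_\TV+\sum_{a<A}\sum_I|I|\,\P_\xi\bigl((a,I,\xi)\text{ is bad}\bigr).
\]
By \eqref{eq:tv} and Fubini's theorem, $\E\mathcal E\lesssim A|\mathcal R|N\eta$. For $C_0$ large, Markov's inequality and \eqref{eq:r0} show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\mathcal E\le1\qquad\text{and}\qquad\max_{1\le i\le N}|Z_i|\le r_0\sqrt{\omega_d}.
\end{equation}
We work on this event.

\paragraph{The bulk.}
Let $f$ be $1$-Lipschitz with $|f|\le r_0$. Telescope over $a$, using \eqref{eq:rep} and Lemma~\ref{lem:mart}(i). Since $\sum_I\sqrt{|I|}\le\sqrt{g_aN}$, the bound \eqref{eq:scale} gives, for all $|\theta|\le1$,
\begin{equation}\label{eq:bulk}
|(\Lambda_0-N\pi_Z)(f_\theta)|\lesssim r_0\mathcal E+q\sum_{a<A}R_a\sqrt{g_aN}\lesssim q^5\sqrt{\tau_2N}.
\end{equation}

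\paragraph{The tails.}
Fix $r\in\mathcal R$ and $\gamma=r/(2A)$. Because $p\ge2$, we have $(R_a/\gamma)^2\one_{\{2R_a>\gamma\}}\le(2R_a/\gamma)^p$. Hence \eqref{eq:rep} and Lemma~\ref{lem:mart}(ii) give
\[
\Lambda_a(H_{\theta,b+\gamma})\le(1+1/q)\Lambda_{a+1}(H_{\theta,b})+Cq^2g_a(2R_a/\gamma)^p+2\mathcal E_a,
\]
where $\mathcal E_a$ is the part of $\mathcal E$ with index $a$. Iterating over $a<A$ lowers the threshold from $r$ to $r/2$, and $(1+1/q)^A\lesssim1$. Therefore
\begin{equation}\label{eq:tail}
\Lambda_0(H_{\theta,r})\lesssim N\pi_Z(H_{\theta,r/2})+\mathcal E+q^2\sum_{a<A}g_a\Bigl(\frac{4AR_a}r\Bigr)^p\lesssim_p\frac{q^{6+5p/2}\,\tau_p}{r^p}.
\end{equation}
For the sum we used \eqref{eq:scale}. The other two terms are at most $1$ each, and $1\le r_0^p\omega_d^{p/2}/r^p\le r_0^p\tau_p/r^p$.

\paragraph{Conclusion.}
Let $f\in\mathcal F_p$, normalized by $f(0)=0$. Let $f^{\rm b}$ be $f$ composed with the projection onto $[-r_0,r_0]$, and let $f^{\rm t}=f-f^{\rm b}$. Inequality \eqref{eq:bulk} applies to $f^{\rm b}/(1+r_0)^{p-1}$. Also,
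\[
|f^{\rm t}(u)|\le(1+|u|)^p\,\one_{\{|u|>r_0\}}.
\]
By \eqref{eq:good}, and by \eqref{eq:tail} applied to $\pm\theta$,
\[
\Lambda_0(|f^{\rm t}_\theta|)\le\sum_{r\in\mathcal R}(3r)^p\bigl(\Lambda_0(H_{\theta,r})+\Lambda_0(H_{-\theta,r})\bigr)\lesssim_pq^{7+5p/2}\tau_p.
\]
Cauchy--Schwarz, (F1) and \eqref{eq:r0} give $N\pi_Z(|f^{\rm t}_\theta|)\lesssim_pN\sqrt\eta\le1$. Altogether,
\[
\Delta_p\lesssim_pq^{p+4}\sqrt{\tau_2/N}+q^{7+5p/2}\,\tau_p/N.
\]
This proves the theorem for $p\ge2$. For $1\le p<2$, use $\Delta_p\le\Delta_2\lesssim q^{12}\sqrt{\tau_2/N}$, which holds because $N\ge\tau_2$. The mean square bound follows by integrating the tail bound over $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
Let $b=(s_1+\lambda)/s_1\in[1,2]$, and take $w_j=bs_j/(s_j+\lambda)$. Then $z=\sqrt b\,(\Sigma+\lambda I)^{-1/2}x$, and $\tau_2\le\sum_jw_jt_j$ is at most twice the trace in the statement. In the $z$ coordinates, the covariance error is $\mathsf E_2-\mathsf E_1^{\otimes2}$, whose norm is at most $2\Delta_2+\Delta_2^2$. Apply Theorem~\ref{thm:upper}.
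\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a monomial $\phi(x)=y_{j_1}\cdots y_{j_p}$ with all indices at most $k$. It depends on at most $p$ coordinates, whose joint law is isotropic and log-concave. So (F5) gives $\var_\pi\phi\gtrsim_p1$, and (F1) gives $\E_\pi|\nabla_x\phi|^2\lesssim_p1/s_k$.

By Assumption~\ref{as:L}, the normalized spectral measure of $\phi-\pi(\phi)$ is supported on $[0,1]$ and has mean at least $1-C_ph/s_k$. Jensen's inequality gives
\[
\cov\bigl(\phi(X_0),\phi(X_i)\bigr)\ge\var_\pi\phi\cdot(1-C_ph/s_k)_+^{\,i}.
\]
These covariances are nonnegative for all $i$, and are $\gtrsim_p1$ for $0\le i\le c_ps_k/h$. For $\bar\phi=N^{-1}\sum_{i=1}^N\phi(X_i)$, summing over lags $i\le N/2$ yields
\begin{equation}\label{eq:mono}
\var\bar\phi\gtrsim_p\frac{\min(N,t_k)}N,\qquad\cov\bigl(\phi(X_1),\bar\phi\bigr)\gtrsim_p\frac{\min(N,t_k)}N.
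\end{equation}
If $N<t_1$, the claim follows by taking $\phi=y_1^p$. Assume now that $N\ge t_1$.

By polarization, $\sum_j\mathsf E_p(e_1,\dots,e_1,e_j)^2\lesssim_p\|\mathsf E_p\|^2$. Apply the first bound in \eqref{eq:mono} to each $y_1^{p-1}y_j$. This gives
\[
\E\|\mathsf E_p\|^2\gtrsim_p\frac1N\sum_jw_jt_j\ge\frac{\tau_2}N.
\]

For the other term, fix $k$, and let $U$ be the projection of $Z_1$ onto the first $k$ coordinates. Expanding in monomials and using the second bound in \eqref{eq:mono},
\[
\E\,\mathsf E_p(U,\dots,U)=\sum_{j_1,\dots,j_p\le k}w_{j_1}\cdots w_{j_p}\cov\bigl(\phi_{j_1\dots j_p}(X_1),\bar\phi_{j_1\dots j_p}\bigr)\gtrsim_p\frac{\omega_k^p\,t_k}N.
\]
By Cauchy--Schwarz and (F1), the left side is at most $C_p\,\omega_k^{p/2}(\E\|\mathsf E_p\|^2)^{1/2}$. Divide by $\omega_k^{p/2}$ and maximize over $k$.
\end{proof}

\section{Details for the applications}\label{sec:appproofs}

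Suppose $t_j\le Bs_j$ for all $j$. By Theorem~\ref{thm:upper} and \eqref{eq:powermean}, guarantee (a) holds after $\Ot(B\,\mathsf T_p)$ exact steps. By Corollary~\ref{cor:cov} with $\lambda=\|\Sigma\|$, guarantee (b) holds after $\Ot(B\,\mathsf T_{\mathsf{op}})$ exact steps. It remains to bound $B$ and the cost of one step.

\begin{proof}[Proof of Corollary~\ref{cor:body}]
We use the following guarantee from \cite[\S3]{KVZ}. If $\pi_0\le C\pi$ and $h^{-1}\asymp d^2\log(CN/\delta)$ with a large enough constant, In-and-Out completes $N$ steps with probability at least $1-\delta/2$, using $\Ot(N)$ expected membership queries. Until it fails, it can be coupled to agree with the exact chain.

An isotropic convex body lies in the centered ball of radius $d+1$ \cite{KLS}. Our body has width at least $2$ in every direction, so $s_j\ge(d+1)^{-2}$. We may therefore take $B=(d+1)^2+h^{-1}=\Ot(d^2)$.
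\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Take $h=1/(2\beta)$. The Cram\'er--Rao inequality gives $\Sigma\succeq\beta^{-1}I$, so $B=3\beta$ works. By \cite[Theorem D.1]{AC2}, in the form used in \cite[\S4.2]{KZ}, one step can be implemented from any point with $\KL$ error at most $\varrho$, using $\Ot(\sqrt d\log^3(1/\varrho))$ expected queries. Choose $\varrho=\delta^2/(2N)$. By the chain rule and Pinsker's inequality, the implemented and exact trajectories are within $\delta/2$ in total variation.
\end{proof}

\section{Concluding remarks}

For uniform estimation of marginals and moment tensors, the proximal sampler on any log-concave target performs, up to logarithms, as it does on the Gaussian with the same covariance. This holds even though individual coordinates can have very different autocorrelations under the two targets.

Several questions remain. We have not optimized the powers of the logarithm, and we do not know whether they can be removed. For $w_j=1$, the marginal densities are bounded, so Theorem~\ref{thm:upper} also controls the error on all halfspaces, but only at the rate $\Ot((\tau_2/N)^{1/4})$. One may expect $\Ot(\sqrt{\tau_2/N})$. Finally, the ball walk and hit-and-run are not covered by Assumption~\ref{as:H}. Since the proof of Theorem~\ref{thm:upper} uses that assumption only through Proposition~\ref{prop:couple}, an analogous coupling would extend the upper bound to these chains.

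\appendix
\section{A Poincar\'e inequality is not enough}\label{app}

\begin{prop}
For large $d$, there is a non-convex set in $\R^d$ whose uniform measure has $s_1\asymp d$, $s_2,\dots,s_d\asymp1$ and $\cpi(\nu)\lesssim1$, with the following property. Take $w_j=1$ and $h\le c/(d^2\log d)$, so that $\tau_2\asymp d/h$. For every $N\le cd^2/h$, the stationary proximal sampler satisfies $\P(\|\mathsf E_2\|\ge1)\ge1/20$.
\end{prop}

\begin{proof}
Put $n=d-1$ and $a=1/(4d)$. Cut thin slits in one half of a long box:
\[
\mathcal K=\bigl\{(u,v)\in[-\sqrt d,\sqrt d]\times[-1,1]^n:\ u\le0\ \text{ or }\ \min_j|v_j|\ge a\bigr\}.
\]
At least $3/4$ of the right half remains. Sign symmetry in $v$ makes the covariance diagonal, and its entries have the stated orders.

To bound $\cpi(\nu)$, it suffices to rescale $u$ to $[-1,1]$. Subtract from $f$ its mean on the left half. That half is a box, and has a universal Poincar\'e constant. For $(u,v)$ in the right half, the whole segment $[-1,1]\times\{v\}$ lies in the set, so
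\[
f(u,v)^2\le2f(u-1,v)^2+2\int_{-1}^1(\partial_uf)^2(u',v)\,du'.
\]
Integrating proves $\cpi(\nu)\lesssim1$.

Return to the original scale. Let $m=\min(N,\lfloor d/(28h)\rfloor)$, $E=\{u>0\}$ and $f=u_+/\sqrt d$, so that $\pi(f^2)\ge1/7$. At stationarity, each increment of the chain is a sum of two vectors, each with law $\mathcal N(0,hI)$. Hence $\ip{f,(I-P)f}_\pi\le2h/d$. The proximal kernel is positive semidefinite for any target, and therefore so is $\one_EP\one_E$. Since $0\le f\le\one_E$, Jensen's inequality for the spectral measure gives
\[
\P(X_1,\dots,X_m\in E)\ge\ip{f,(\one_EP\one_E)^{m-1}f}_\pi\ge\tfrac17(1-14h/d)^{m-1}\ge\tfrac1{14}.
\]
Inside $E$, a coordinate of $v$ can change sign only by jumping at least $2a$. The probability of any such jump in $m$ steps is at most $4dm\,e^{-a^2/2h}\le1/100$.

The law of $v$ is at most twice the uniform law on the cube, so Hoeffding's inequality gives $\P(\|v\|_1<n/4)\le2e^{-n/8}$. By Markov's inequality, with probability at least $1-4e^{-n/8}$, at least half of the first $m$ iterates have $\|v\|_1\ge n/4$.

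Thus, with probability at least $1/20$, the first $m$ iterates share a sign vector $\sigma$, and half of them satisfy $\ip{\sigma/\sqrt n,v}\ge\sqrt n/4$. Under $\pi$, each functional of this form has mean zero and variance at most $1$. Its standardized empirical second moment is therefore at least $mn/(32N)$. This is at least $2$ when $d$ is large and $c$ is small.
\end{proof}

\end{document}
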